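# The Random $d$-Process as a Planted Model: Wormald's Conjecture Fails for Every $d\ge 31$

Claude

*Autonomous unpublished manuscript*

## Abstract

The random $d$-process builds a graph by adding uniformly random edges subject to a maximum degree of $d$. Wormald conjectured in 1999 that, for fixed $d$, its output is contiguous to a uniformly random $d$-regular graph. We disprove the conjecture for every $d\ge31$. For these degrees the output stays a constant away from the Ramanujan bound, and some graph property separates the two models with exponentially small error. The main obstacle is that each graph is reached through many orderings of its edges. We remove it by recording the approximate time at which each edge is added, a step that can be phrased, as in generative flow networks, with a backward policy that normalizes the paths leading to each object. This identifies the process, up to an arbitrarily small exponential factor, with a pairing model carrying hidden colors. For $d\ge31$, non-backtracking walks detect the presence of these colors.

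## 1 INTRODUCTION

The random $d$-process (Ruciński and Wormald, 1992) is one of the simplest ways to generate a regular graph. It starts with $n$ isolated vertices and repeatedly joins a uniformly random pair of non-adjacent vertices whose degrees are both below $d$. For fixed $d$ and even $dn$, it ends in a $d$-regular graph with probability tending to one.

The law of this graph is hard to access, because the probability of each outcome is a sum of unequal terms over all $(dn/2)!$ orderings of its edges. Wormald (1999) conjectured that the law is nevertheless contiguous to the uniform one. Every property that holds with high probability for uniform regular graphs would then hold for the process too. Molloy et al. (2022) showed that the analogous statement fails for degree sequences that are not nearly regular, and they left the regular case open.

Sums over construction orders are also the central difficulty for generative flow networks (GFlowNets, Bengio et al., 2021). Tiapkin et al. (2024) showed that adding the logarithm of a backward policy to the rewards cancels the multiplicity of paths. A policy that is nearly optimal for the resulting entropy-regularized problem then has nearly the prescribed terminal law. Our Theorem 1 resembles this reduction read in the opposite direction. The policy is given, and we exhibit a reward and a backward policy for which it is nearly optimal.

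*The reward we find describes a planted model, and for every $d\ge31$ this model can be told apart from a uniform regular graph. Hence Wormald's conjecture is false.*

Our contributions are as follows:

- For every $d\ge3$, we reduce the $d$-process to a colored pairing model (Proposition 1 and Theorem 1).
- We give a one-dimensional criterion under which the process has an eigenvalue above the Ramanujan bound and is exponentially separated from the uniform model (Theorem 2).
- We verify the criterion by hand for all $d\ge31$ (Corollary 1).

Our results do not decide contiguity for $2\le d\le30$.

## 2 BACKGROUND

Throughout, $d\ge3$ is fixed, $n\to\infty$ with $dn$ even, and $m=dn/2$. Logarithms are natural.

### 2.1 Random Regular Graphs

**The Two Models.** Let $G^{\rm unif}_n$ be a uniformly random simple $d$-regular graph on $[n]$. Let $G^{\rm proc}_n$ be the final graph of the $d$-process, conditioned on being $d$-regular. The conditioning event has probability $1-o(1)$ (Ruciński and Wormald, 1992). The models are *contiguous* if every sequence of events whose probability tends to zero in one model also has probability tending to zero in the other.

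**Pairings.** Give each vertex $v$ the *half-edges* $(v,1),\dots,(v,d)$. A *pairing* $M$ is a perfect matching of the $dn$ half-edges, and it defines a $d$-regular multigraph $G(M)$. An ordering $(h_1,\dots,h_{dn})$ of the half-edges produces the pairing $\{\{h_{2i-1},h_{2i}\}:i\le m\}$.

For a uniform pairing, $G(M)$ is simple with probability tending to $e^{-(d^2-1)/4}$. Conditioned on this event, it has the law of $G_n^{\rm unif}$ (see Wormald, 1999).

**Spectrum.** Write $d=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$ for the adjacency eigenvalues. Friedman's theorem (Friedman, 2008; Bordenave, 2020) states that for every $\varepsilon>0$,

$$
\mathbb P\big(\lambda_2(G_n^{\rm unif})\le2\sqrt{d-1}+\varepsilon\big)\to1. \tag{1}
$$

### 2.2 Backward Policies

Consider a process that builds a terminal object $x$ along a trajectory $\tau$ with law $P_F$. A *backward policy* dismantles $x$ at random. It defines a probability distribution $P_B(\tau\mid x)$ on the trajectories ending at $x$. Let $\mathcal R$ be a reward on terminal objects, normalized to have total mass one.

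Tiapkin et al. (2024, Theorem 1 and Proposition 1) study the control problem with intermediate rewards $\log P_B$, terminal reward $\log\mathcal R$ and entropy coefficient one. Its optimal policy samples from $\mathcal R$. The suboptimality of any other policy is the expectation under $P_F$ of

$$
\log\frac{P_F(\tau)}{\mathcal R(x)P_B(\tau\mid x)}.
$$

This quantity is the residual in the trajectory balance condition of Malkin et al. (2022). We use a related pointwise bound:

$$
P_F(\tau)\le e^{\Delta}\,\mathcal R(x)P_B(\tau\mid x)\ \text{ for all }\tau
\quad\Longrightarrow\quad
P_F(x)\le e^{\Delta}\,\mathcal R(x)\ \text{ for all }x. \tag{2}
$$

To prove (2), sum over the trajectories ending at $x$ and use $\sum_\tau P_B(\tau\mid x)=1$. The argument allows countably many objects and forward policies that depend on the history.

## 3 REPRESENTATION OF THE $d$-PROCESS AS A PLANTED MODEL

We first identify a reward that the process nearly samples. We then show how to detect the difference between this reward and the uniform one.

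### 3.1 Prior Work

Several properties of uniform regular graphs have counterparts for the process. Its output is connected with high probability for $d\ge3$ (Ruciński and Wormald, 2002). For $d=2$, short cycles were analyzed by Ruciński and Wormald (1997) and Hamiltonicity by Telcs et al. (2007). Ruciński and Wormald (2023) studied the evolution of the degrees through a balls-in-bins model. The clock process below is a continuous-time version of that model.

The closest result we know is that of Molloy et al. (2022). They use switchings to show that, for degree sequences that are not nearly regular, the process creates an atypical number of edges between low-degree vertices. A regular graph has no such visible classes of vertices. We therefore work with classes that are hidden in the history of the process.

The detection step borrows from the theory of block models. Our criterion is a Kesten–Stigum condition (Kesten and Stigum, 1966; Mossel et al., 2015). Non-backtracking walks are known to reach this threshold (Krzakala et al., 2013; Bordenave et al., 2018), and Banks et al. (2021) combined them with (1) to obtain robust tests for regular block models. What we add is the reduction of the $d$-process to such a model and the fact that it crosses the threshold.

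### 3.2 Reduction by Clocks and Colors

**Clocks.** Give each vertex an independent Poisson process of rate one. Assign its first $d$ arrival times to its half-edges in uniformly random order, and call these times *marks*. Sort all half-edges by their marks, and let $M^{\rm cl}$ be the pairing this ordering produces. We call this the *clock process*.

The marks $(s_1,\dots,s_d)$ of one vertex have density

$$
p(s)=\frac{e^{-\max_i s_i}}{d!}=\int_0^\infty\frac{\theta^de^{-\theta}}{d!}\prod_{i=1}^d\frac{\mathbf 1\{s_i<\theta\}}{\theta}\,\mathrm d\theta,\qquad s\in(0,\infty)^d. \tag{3}
$$

Thus they are conditionally independent and uniform on $(0,\Theta)$, given a variable $\Theta\sim\mathrm{Gamma}(d+1,1)$.

The clock process can create loops and multiple edges. Passing to it costs only a polynomial factor.

**Proposition 1.** *There is $C=C(d)$ such that, for all large $n$ and every simple $d$-regular graph $G$ on $[n]$,*

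$$
\mathbb P(G_n^{\rm proc}=G)\le Cn^{d^2}\,\mathbb P\big(G(M^{\rm cl})=G\big).
$$

The proof compares the two processes step by step and is given in Appendix A.1.

**Reward and Backward Policy.** Fix $\delta>0$. A half-edge with mark $s$ receives the *color* $\lfloor s/\delta\rfloor\in\mathbb N=\{0,1,\dots\}$. For a coloring $\chi$ of the half-edges, let $\Omega(\chi)$ be the set of orderings along which colors are nondecreasing. Let $\mathcal M(\chi)$ be the set of pairings these orderings produce.

The color-preserving permutations of the half-edges act transitively on $\Omega(\chi)$, and hence on $\mathcal M(\chi)$. So each pairing in $\mathcal M(\chi)$ arises from exactly $|\Omega(\chi)|/|\mathcal M(\chi)|$ orderings. In any such pairing, at most two half-edges of each color have a partner of a different color.

A trajectory $\tau$ consists of a coloring $\chi$ followed by an ordering in $\Omega(\chi)$. Its terminal object is $x=(\chi,M)$. Let $P_F$ be the trajectory law of the clock process, and define

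$$
\mathcal R(\chi,M)=\frac{P_F(\chi)}{|\mathcal M(\chi)|},\qquad P_B(\tau\mid\chi,M)=\frac{|\mathcal M(\chi)|}{|\Omega(\chi)|}. \tag{4}
$$

The reward is a planted model: color the vertices' half-edges independently from vertex to vertex, and then draw a uniform pairing from $\mathcal M(\chi)$. The backward policy repeatedly deletes a uniform pair among those with the largest color sum. It orders the two half-edges by color, breaking a tie with a fair coin.

**Theorem 1.** *For every $\delta>0$, every $n$ and every trajectory $\tau$ ending at $x$,*

$$
e^{-\delta n}\le\frac{P_F(\tau)}{\mathcal R(x)P_B(\tau\mid x)}\le e^{\delta n}.
$$

*Consequently, for every coloring $\chi$ and every set $E$ of pairings,*

$$
\mathbb P(M^{\rm cl}\in E\mid\chi)\le e^{\delta n}\,\frac{|E\cap\mathcal M(\chi)|}{|\mathcal M(\chi)|}. \tag{5}
$$

The proof is given in Appendix A.2.

**Intuition.** The process has a preference among the orderings of a given graph. Once the time of each half-edge is recorded to precision $\delta$, little preference remains, and the backward policy accounts for all the remaining orderings. We can afford the factor $e^{\delta n}$ because the planted model obeys concentration bounds whose rate does not depend on $\delta$.

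**Remark 1.** If all marks were independent and identically distributed, the pairing would be uniform. Vertices would then be chosen in proportion to their unused degree, as in the algorithm of Steger and Wormald (1999). In the $d$-process, the shared variable $\Theta$ correlates the marks at each vertex.

### 3.3 Detecting the Hidden Colors

We measure the strength of this correlation by

$$
\mu_d=(d-1)\sup_f\ \operatorname{Corr}\big(f(s_1),f(s_2)\big). \tag{6}
$$

Here $s$ has density (3), and $f$ ranges over functions with $0<\operatorname{Var}f(s_1)<\infty$.

**Theorem 2.** *Suppose that $\mu_d>\sqrt{d-1}$, and fix $z\in(\sqrt{d-1},\mu_d)$. There are $c>0$ and sets $\mathcal E_n$ of simple $d$-regular graphs on $[n]$ such that, for all large $n$:*

1. *$\mathbb P(G_n^{\rm proc}\in\mathcal E_n)\ge1-e^{-cn}$;*
2. *$\mathbb P(G_n^{\rm unif}\in\mathcal E_n)\le e^{-cn}$;*
3. *every simple $d$-regular graph that differs from a member of $\mathcal E_n$ in at most $cn$ edges satisfies*
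$$
\lambda_2>z+\frac{d-1}{z}>2\sqrt{d-1}.
$$

**The Statistic.** A *non-backtracking walk* of length $\ell$ in a pairing $M$ is a sequence $(h_1,h_1',\dots,h_\ell,h_\ell')$ of half-edges. We require that $\{h_j,h_j'\}\in M$, and that $h_j'$ and $h_{j+1}$ are distinct half-edges of the same vertex. Let $N_\ell(u,v)$ count such walks from $u$ to $v$. Every row of $N_\ell$ sums to $d(d-1)^{\ell-1}$. Define

$$
X_\ell=\max_{g\in[-1,1]^n}\Big\{g^\top N_\ell\,g-\frac{d(d-1)^{\ell-1}}{n}\Big(\sum_vg(v)\Big)^2\Big\}. \tag{7}
$$

This number depends only on the multigraph $G(M)$.

At most $2\ell d^{\ell-1}$ walks use a given pair. Therefore, for any two pairings,

$$
\big|g^\top N_\ell(M)g-g^\top N_\ell(M')g\big|\le2\ell d^{\ell-1}\|g\|_\infty^2\,|M\triangle M'|. \tag{8}
$$

In particular, $X_\ell$ changes by at most $2\ell d^{\ell-1}|M\triangle M'|$. The same count applies to two simple $d$-regular graphs, with edges in place of pairs.

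**Proposition 2.** *Fix $z>\sqrt{d-1}$ and an odd $\ell\ge3$.*

*(a) Every simple $d$-regular graph with $\lambda_2\le z+(d-1)/z$ has $X_\ell\le2\ell z^\ell n$.*

*(b) $\mathbb P\big(X_\ell(G_n^{\rm unif})\ge3\ell z^\ell n\big)\le e^{-\Omega(n)}$.*

**Proposition 3.** *Fix $w$ with $1\le w<\mu_d$. There is $b>0$ such that, for every fixed $\ell\ge1$,*

$$
\mathbb P\big(X_\ell(G_n^{\rm proc})<b\,w^\ell n\big)\le e^{-\Omega(n)}.
$$

*The constant $b$ does not depend on $\ell$, although the exponential rate may.*

These are proved in Appendices A.3 and A.4. The second uses Theorem 1 and the fact that, in the planted model, the colors along a walk asymptotically form a Markov chain.

*Proof of Theorem 2.* Choose $w\in(z,\mu_d)$ and take $b$ from Proposition 3. Choose an odd $\ell\ge3$ with $bw^\ell\ge3\ell z^\ell$, and set

$$
\mathcal E_n=\{G:X_\ell(G)\ge3\ell z^\ell n\}.
$$

Claims 1 and 2 follow from Propositions 3 and 2(b). If $c$ is small enough, (8) shows that a graph within $cn$ edges of $\mathcal E_n$ has $X_\ell>2\ell z^\ell n$. Proposition 2(a) then gives claim 3. ∎

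## 4 EXPLICIT DEGREES

It remains to bound $\mu_d$ from below. We use the test functions $f(s)=s^r$ for integers $r\ge1$. By (3),

$$
\mathbb E s_1^r=\frac{\mathbb E\Theta^r}{r+1},\qquad \mathbb E[s_1^rs_2^r]=\frac{\mathbb E\Theta^{2r}}{(r+1)^2},\qquad\mathbb E\Theta^r=\frac{(d+r)!}{d!}.
$$

Put

$$
\kappa=\frac{(r+1)^2}{2r+1},\qquad S=\frac{\mathbb E\Theta^{2r}}{(\mathbb E\Theta^r)^2}=\prod_{i=1}^r\Big(1+\frac r{d+i}\Big).
$$

Then $\operatorname{Corr}(s_1^r,s_2^r)=(S-1)/(\kappa S-1)$, so

$$
\mu_d\ge\frac{d-1}{\Psi_r(d)},\qquad\text{where}\quad\Psi_r(d)=\kappa+\frac{\kappa-1}{S-1}. \tag{9}
$$

Theorem 2 therefore applies whenever $\Psi_r(d)<\sqrt{d-1}$ for some $r$. For $d=31$ and $r=6$ we have $S=435461/166056$, and

$$
\Psi_6(31)=\frac{49}{13}+\frac{36}{13}\cdot\frac{166056}{269405}<5.477<\sqrt{30}. \tag{10}
$$

**Proposition 4.** *For every $d\ge31$ we have $\mu_d>\sqrt{d-1}$. For all sufficiently large $d$ we have $\mu_d>\frac54\sqrt{d-1}$.*

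The degrees above 31 are treated in Appendix A.5.

**Corollary 1.** *For every fixed $d\ge31$, the models $G_n^{\rm proc}$ and $G_n^{\rm unif}$ are not contiguous. Moreover:*

1. *their total variation distance is at least $1-e^{-\Omega(n)}$;*
2. *there is $\varepsilon_d>0$ such that comparing $\lambda_2$ with $2\sqrt{d-1}+\varepsilon_d$ identifies the model from one sample with probability $1-o(1)$;*
3. *if $d$ is sufficiently large, then $\lambda_2(G_n^{\rm proc})>2.05\sqrt{d-1}$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Combine Proposition 4 with Theorem 2. Claim 2 also uses (1). For claim 3, take $z=\frac54\sqrt{d-1}$. ∎

## 5 CONCLUSION

We showed that the random $d$-process is not contiguous to the uniform regular graph for any $d\ge31$. Discretized Poisson clocks replaced the sum over edge orderings by an explicit planted model. In that model, the approximate times at which edges were added create an eigenvalue above the Ramanujan bound.

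The degrees $2\le d\le30$ remain open. We do not claim that 31 is the true threshold. Better test functions in (6) may lower it, and planted models can be distinguishable even when the Kesten–Stigum condition fails. A proof of contiguity for small $d$ would need a finer comparison than Theorem 1, which loses an exponential factor. It would also be interesting to know whether $\lambda_2(G_n^{\rm proc})$ converges to $\mu_d+(d-1)/\mu_d$ when $\mu_d>\sqrt{d-1}$. Theorem 2 gives the lower bound.

## A MISSING PROOFS

### A.1 Proof of Proposition 1

Orient each edge of the $d$-process by a fair coin. A run ending in a regular graph is then a word $\omega=(v_1,\dots,v_{2m})$ whose $i$-th edge is $v_{2i-1}v_{2i}$. Let $\alpha_i\ge1$ be the number of admissible unordered pairs before step $i$. The probability of this run is $\prod_{i=1}^m(2\alpha_i)^{-1}$.

Let $U_j$ be the number of vertices that occur fewer than $d$ times among $v_1,\dots,v_{j-1}$. Poisson processes are memoryless, so the clock process produces the vertex word $\omega$ with probability $\prod_{j=1}^{2m}U_j^{-1}$. The ratio of the first probability to the second is

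$$
\prod_{i=1}^m\frac{U_{2i-1}U_{2i}}{2\alpha_i}. \tag{11}
$$

Fix $i$, and write $u=U_{2i-1}\ge U_{2i}$ and $k=m-i+1$. The remaining $k$ edges have all their endpoints among these $u$ vertices, so $ud\ge2k$. Each of these vertices currently has at most $d-1$ neighbors, so $2\alpha_i\ge u(u-d)$.

If $u\ge2d$, the $i$-th factor of (11) is at most

$$
\frac{u}{u-d}\le1+\frac{2d}u\le e^{d^2/k}.
$$

If $u<2d$, the factor is at most $2d^2$. This case forces $k<d^2$, so it occurs fewer than $d^2$ times.

Since $\sum_{k\le m}1/k\le1+\log m$, the product (11) is at most $(2ed^2m)^{d^2}$. Now sum over the words that produce $G$, and divide by the probability $1-o(1)$ that the process ends in a regular graph. ∎

### A.2 Proof of Theorem 1

The marks have coloring $\chi$ exactly when they lie in a certain cube $Q\subset\mathbb R^{dn}$ of side $\delta$. On $Q$, the largest mark of each vertex varies by at most $\delta$. By (3), the joint density of all marks varies on $Q$ by a factor of at most $e^{\delta n}$.

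Up to a null set, the orderings in $\Omega(\chi)$ partition $Q$. The parts have equal volume, because color-preserving permutations of the coordinates preserve $Q$ and permute the parts transitively. Hence

$$
e^{-\delta n}\frac{P_F(\chi)}{|\Omega(\chi)|}\le P_F(\tau)\le e^{\delta n}\frac{P_F(\chi)}{|\Omega(\chi)|}.
$$

By (4), $P_F(\chi)/|\Omega(\chi)|=\mathcal R(x)P_B(\tau\mid x)$, which proves the first claim. To obtain (5), apply (2), divide by $P_F(\chi)$, and sum over $M\in E$. ∎

### A.3 Proof of Proposition 2

We use the standard switching form of Azuma's inequality (cf. Wormald, 1999). The bound is the same for every coloring.

**Lemma 1.** *Let $\chi$ be any coloring, and let $M$ be uniform on $\mathcal M(\chi)$. Suppose that $|Y(M_1)-Y(M_2)|\le\Lambda$ whenever $|M_1\triangle M_2|\le4$. Then, for all $t>0$,*

$$
\mathbb P\big(|Y(M)-\mathbb EY(M)|\ge t\big)\le2\exp\Big(-\frac{t^2}{2dn\Lambda^2}\Big).
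$$

*Proof.* Generate $M$ from a uniform ordering in $\Omega(\chi)$, and reveal its $dn$ positions one at a time. Given a prefix, any two candidates $h,h'$ for the next position have the same color. Exchanging $h$ and $h'$ is a bijection between the two sets of completions, and it replaces at most two pairs by two others. So the Doob martingale of $Y$ has increments bounded by $\Lambda$, and Azuma's inequality applies. ∎

**Part (a).** Let $A$ be the adjacency matrix. Extending walks by one step gives

$$
N_1=A,\qquad N_2=A^2-dI,\qquad N_{j+1}=AN_j-(d-1)N_{j-1}\quad(j\ge2).
$$

Thus $N_\ell=q_\ell(A)$ for a polynomial $q_\ell$, which is odd because $\ell$ is odd.

For real $\lambda$, let $\zeta,\zeta'$ be the roots of $t^2-\lambda t+(d-1)$. Put $H_j=\sum_{i=0}^j\zeta^i(\zeta')^{j-i}$ and $H_{-1}=0$. The sequence $H_j-H_{j-2}$ satisfies the same recurrence and initial conditions as $q_j(\lambda)$, so

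$$
q_\ell(\lambda)=H_\ell-H_{\ell-2}.
$$

If $-2\sqrt{d-1}\le\lambda\le z+(d-1)/z$, both roots have modulus at most $z$. Then

$$
|q_\ell(\lambda)|\le(\ell+1)z^\ell+(\ell-1)z^{\ell-2}\le2\ell z^\ell.
$$

If $\lambda>2\sqrt{d-1}$, both roots are positive and $H_\ell\ge\zeta\zeta'H_{\ell-2}\ge H_{\ell-2}$, so $q_\ell(\lambda)\ge0$. By oddness, $q_\ell(\lambda)\le0$ for $\lambda<-2\sqrt{d-1}$.

It follows that $q_\ell(\lambda_i)\le2\ell z^\ell$ for all $i\ge2$. The quadratic form in (7) has eigenvalue $0$ on the constant vector and eigenvalues $q_\ell(\lambda_i)$, $i\ge2$, on its orthogonal complement. Since $\|g\|_2^2\le n$, part (a) follows.

**Part (b).** Let $M$ be a uniform pairing, which corresponds to a constant coloring. By (8) and Lemma 1, for each fixed $\eta>0$,

$$
\mathbb P\big(|X_\ell(M)-\mathbb EX_\ell(M)|\ge\eta n\big)\le e^{-\Omega(n)}. \tag{12}
$$

The multigraph $G(M)$ is simple with probability bounded away from zero. So, by (1) and part (a), the event $X_\ell(M)\le2\ell z^\ell n$ also has probability bounded away from zero. Together with (12), this gives $\mathbb EX_\ell(M)\le(2\ell z^\ell+o(1))n$.

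A second application of (12) gives $\mathbb P(X_\ell(M)\ge3\ell z^\ell n)\le e^{-\Omega(n)}$. Conditioning on simplicity costs a constant factor. ∎

### A.4 Proof of Proposition 3

**The Color Chain.** Fix $\delta>0$. Let $p_\delta$ be the law of the color vector $(\xi_1,\dots,\xi_d)$ of one vertex, where $\xi_i=\lfloor s_i/\delta\rfloor$. Let $\rho$ be the law of $\xi_1$, which is positive on all of $\mathbb N$. Define

$$
K(a,a')=\mathbb P(\xi_2=a'\mid\xi_1=a),\qquad L=(d-1)K.
$$

By exchangeability, $K$ is a self-adjoint contraction on $\ell^2(\rho)$. It is positive semidefinite, since (3) gives

$$
\langle\varphi,K\varphi\rangle=\mathbb E[\varphi(\xi_1)\varphi(\xi_2)]=\mathbb E\big[\mathbb E[\varphi(\xi_1)\mid\Theta]^2\big]\ge0.
$$

For a coloring $\chi$, let $\hat p_\chi$ be the empirical law of its $n$ color vectors. For a bounded function $\varphi:\mathbb N\to\mathbb R$, put

$$
g_\chi(v)=\sum_{i=1}^d\varphi(\chi(v,i)),\qquad Y_\chi(M)=g_\chi^\top N_\ell(M)\,g_\chi.
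$$

Write $\mathbb E_\chi$ for expectation over a uniform $M\in\mathcal M(\chi)$.

**Lemma 2.** *Fix $\delta$, $\ell$ and a bounded $\varphi$. Along any sequence of colorings with $n\to\infty$ and $\hat p_\chi\to p_\delta$ in total variation,*

$$
\frac1n\mathbb E_\chi Y_\chi\to d\,\big\langle\varphi,(I+L)^2L^{\ell-1}\varphi\big\rangle.
$$

*Proof.* Generate a uniform non-backtracking walk as follows. Choose $h_1$ uniformly among all half-edges. Let $h_j'$ be the partner of $h_j$, and choose $h_{j+1}$ uniformly among the other half-edges at the vertex of $h_j'$. If $v_0,\dots,v_\ell$ are the vertices visited, then

$$
\frac1n\mathbb E_\chi Y_\chi=d(d-1)^{\ell-1}\,\mathbb E\big[g_\chi(v_0)g_\chi(v_\ell)\big]. \tag{13}
$$

Call $(i,\chi(v,\cdot))$ the *view* from the half-edge $(v,i)$. The view from a uniform half-edge converges in law to the product of the uniform law on $[d]$ and $p_\delta$. Let $\Pi_a$ be this product law conditioned on the distinguished half-edge having color $a$. Under $\Pi_a$, a uniformly chosen other half-edge has color law $K(a,\cdot)$. The sum of $\varphi$ over all $d$ half-edges has mean $\psi(a)$, where $\psi=(I+L)\varphi$.

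Reveal the pairs of $M$ as the walk uses them. Suppose that no vertex has been repeated so far and that $h_j$ has a given color $a$. There are $n_a=(\rho(a)+o(1))dn$ half-edges of this color. The conditional law of $M$ is invariant under color-preserving permutations of the half-edges outside the revealed pairs.

At most two half-edges of color $a$ have a partner of another color. By the invariance, $h_j$ is one of them with probability at most $2/(n_a-2\ell)=o(1)$. Otherwise, $h_j'$ is uniform among the other unrevealed half-edges of color $a$. The vertices visited so far carry at most $d\ell$ half-edges. So $h_j'$ lies at a new vertex with probability $1-o(1)$, and its view converges in law to $\Pi_a$.

By induction, the probability of each fixed sequence of views from $h_1,h_1',\dots,h_\ell,h_\ell'$ converges to its probability in the following limit model. The colors $a_1,\dots,a_\ell$ of the successive pairs form a stationary Markov chain with kernel $K$. Given these colors, the views from $h_1$ and $h_\ell'$ are independent, with laws $\Pi_{a_1}$ and $\Pi_{a_\ell}$.

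Pointwise convergence of probability distributions on a countable set implies convergence in total variation. As $\varphi$ is bounded, the expectation on the right of (13) tends to

$$
\mathbb E[\psi(a_1)\psi(a_\ell)]=\langle\psi,K^{\ell-1}\psi\rangle.
$$

Multiplying by $d(d-1)^{\ell-1}$ gives the claim. ∎

We now prove the proposition. The constants are chosen in the order $D,\ell,\delta,\varepsilon$.

**Step 1: A Bounded Test Function.** Bounded Lipschitz functions are dense in $L^2$ of the law of $s_1$. The correlation in (6) is continuous in this norm at every function of positive variance. So there is a bounded Lipschitz $f$ with

$$
(d-1)\operatorname{Corr}(f(s_1),f(s_2))>w.
$$

As $\delta\to0$, the functions $s\mapsto f(\delta\lfloor s/\delta\rfloor)$ converge uniformly to $f$. Let $\varphi$ be the function $a\mapsto f(\delta a)$, centered and scaled to have mean zero and variance one under $\rho$. There are then constants $\delta_0,D>0$ such that, for all $\delta\le\delta_0$,

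$$
\|\varphi\|_\infty\le D/d,\qquad\langle\varphi,L\varphi\rangle\ge w.
$$

In particular, $\|g_\chi\|_\infty\le D$. Set $b=D^{-2}$. Neither $D$ nor $\delta_0$ depends on $\ell$.

**Step 2: The Width of the Colors.** Given $\ell$, put

$$
\Lambda=8\ell d^{\ell-1}D^2,\qquad\gamma=\frac1{2d\Lambda^2},\qquad\delta=\min\{\delta_0,\gamma/2\}.
$$

Let $\nu$ be the spectral measure of $L$ at the unit vector $\varphi$. It is a probability measure on $[0,d-1]$ with mean at least $w$. By the inequality $(1+y)^2\ge4y$ and Jensen's inequality,

$$
\big\langle\varphi,(I+L)^2L^{\ell-1}\varphi\big\rangle\ge4\int y^\ell\,\mathrm d\nu(y)\ge4w^\ell. \tag{14}
$$

**Step 3: Typical Colorings.** Call $\chi$ *typical* if $\|\hat p_\chi-p_\delta\|_{\rm TV}\le\varepsilon$. We can choose $\varepsilon>0$ so that, for all large $n$, every typical coloring satisfies

$$
\mathbb E_\chi Y_\chi\ge3w^\ell n,\qquad\frac{d(d-1)^{\ell-1}}n\Big(\sum_vg_\chi(v)\Big)^2\le w^\ell n. \tag{15}
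$$

If no $\varepsilon$ gave the first inequality, a diagonal sequence of colorings would contradict Lemma 2 and (14). For the second, $\varphi$ has mean zero, so $|\sum_vg_\chi(v)|\le2D\varepsilon n$.

In the clock process, the $n$ color vectors are independent with law $p_\delta$. The distance $\|\hat p_\chi-p_\delta\|_{\rm TV}$ has expectation $o(1)$, and it changes by at most $1/n$ when one vector changes. By the bounded differences inequality, $\chi$ is typical except with probability $e^{-\Omega(n)}$.

**Step 4: Transfer to the Process.** Fix a typical $\chi$. By (8), Lemma 1 applies to $Y_\chi$ with the constant $\Lambda$. Using (15) and $w\ge1$, we find that a uniform $M\in\mathcal M(\chi)$ has $Y_\chi(M)<2w^\ell n$ with probability at most $2e^{-\gamma n}$. Theorem 1 now gives

$$
\mathbb P\big(Y_\chi(M^{\rm cl})<2w^\ell n\mid\chi\big)\le2e^{(\delta-\gamma)n}\le2e^{-\gamma n/2}.
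$$

Outside this event, substitute $g=g_\chi/D$ in (7). The second inequality of (15) yields

$$
X_\ell(M^{\rm cl})\ge D^{-2}\big(2w^\ell n-w^\ell n\big)=b\,w^\ell n.
$$

Together with Step 3, this shows that $\mathbb P(X_\ell(M^{\rm cl})<bw^\ell n)\le e^{-\Omega(n)}$. Proposition 1 transfers the bound to $G_n^{\rm proc}$ at the cost of a polynomial factor. ∎

### A.5 Proof of Proposition 4

By (9), it suffices to find for each $d\ge31$ an $r$ with $\Psi_r(d)<\sqrt{d-1}$. The case $d=31$ is (10).

The function $t\mapsto\log(1+r/t)$ is convex for $t>0$. Jensen's inequality gives $S\ge(1+r/x)^r$ with $x=d+(r+1)/2$. Hence

$$
\Psi_r(d)\le\overline\Psi_r(d):=\kappa+\frac{\kappa-1}{(1+r/x)^r-1}.
$$

Treat $d$ as a real variable and put $y=\log(1+r/x)$. Differentiating, and using $\sinh(rt)\ge r\sinh t$ for $t\ge0$, we obtain

$$
\overline\Psi_r'(d)=(\kappa-1)\frac{\sinh^2(y/2)}{\sinh^2(ry/2)}\le\frac{\kappa-1}{r^2}=\frac1{2r+1}. \tag{16}
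$$

**Degrees $32\le d\le50$.** Take $r=6$. Since $(83/71)^6>2.55$,

$$
\overline\Psi_6(32)<\frac{49}{13}+\frac{36}{13\cdot1.55}<5.56.
$$

By (16), $\Psi_6(d)<5.56+(d-32)/13$. This linear function is below $\sqrt{d-1}$ at both endpoints, because $5.56<\sqrt{31}$ and $5.56+18/13<7$. By concavity of the square root, it is below $\sqrt{d-1}$ on the whole interval.

**Degrees $50\le d\le101$.** Take $r=8$. Since $(125/109)^8>2.99$,

$$
\overline\Psi_8(50)<\frac{81}{17}+\frac{64}{17\cdot1.99}<6.66.
$$

Thus $\Psi_8(d)<6.66+(d-50)/17$. The endpoint comparisons are $6.66<7$ and $9.66<10$, and concavity again covers the interval.

**Degrees $d\ge90$.** Choose the integer $r\ge11$ with $(r-1)(r-2)\le d<r(r-1)$. The inequality $\log(1+t)\ge2t/(2+t)$ for $t\ge0$ gives

$$
\log S\ge r\log(1+r/x)\ge\frac{r^2}{d+r+1/2}\ge1.
$$

We also have $e/(e-1)<1.582$ and

$$
\kappa-1=\frac r2-\frac14+\frac1{8r+4}\le\frac r2-0.239.
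$$

Therefore

$$
\Psi_r(d)\le1+\frac e{e-1}(\kappa-1)\le0.791r+0.622<r-1.6\le\sqrt{r^2-3r+1}\le\sqrt{d-1}.
$$

This proves the first claim. Finally, $r=\sqrt d+O(1)$ in the last case, so (9) gives

$$
\liminf_{d\to\infty}\frac{\mu_d}{\sqrt{d-1}}\ge\frac1{0.791}>\frac54.\qquad∎
$$
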